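\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$ \emph{#1}}

\title{Excursion Sets of the Kostlan--Shub--Smale Field in High Dimension:\\
Quenched Betti Numbers in the Bulk Band and the Connectivity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the topology of the excursion sets $\{X\ge u\}$ of a typical Kostlan--Shub--Smale field $X$ on $\mathbb S^{d-1}$, for each fixed order $k\ge3$ and $d\to\infty$. We consider levels with $u/\sqrt d\to E$ in the closed bulk band $|E|\le E_\infty=2\sqrt{(k-1)/k}$. Along any such sequence of levels and any deterministic sequence of homological degrees, we determine the exponential order of the Betti number, in probability. It is given by the complexity $\Sigma(E)$ minus the cost of moving one prescribed eigenvalue of the Gaussian Orthogonal Ensemble to the corresponding level. Two sharp thresholds follow. First, the lowest local maximum of $X$, and the level below which all excursion sets are connected, both equal $E_\infty(\sqrt d-(s_k+o(1))d^{1/6})$, with $s_k$ explicit. Second, for $|E|<E_\infty$ the extreme degrees carrying reduced homology lie at distance $(1/\pi+o(1))\sqrt{\Sigma(E)\,d\log d}$ on either side of an explicit centre. At level zero this is a sharp Lefschetz-type theorem for random real hypersurfaces of fixed degree. The proof counts nearly degenerate critical points of atypical index, through a second moment estimate that is exact to first order.
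\end{abstract}

\section{Introduction}

\subsection{The field and its excursion sets}

Fix $k\ge3$ and let $W$ be a standard Gaussian symmetric tensor of order $k$ on $\R^d$. The \emph{Kostlan--Shub--Smale} (KSS) field is
\[
X(x)=\langle W,x^{\otimes k}\rangle,\qquad \E[X(x)X(x')]=\langle x,x'\rangle^k,\qquad x,x'\in\mathbb S^{d-1}.
\]
It is the objective function of rank-one Tensor PCA under the null hypothesis, the Hamiltonian of the spherical $k$-spin model, and the equation of a Kostlan hypersurface. We study
\[
\cX_u:=\{x\in\mathbb S^{d-1}:X(x)\ge u\},\qquad b_j(u):=\dim\widetilde H_j(\cX_u),\qquad 0\le j\le d-2,
\]
where reduced homology is taken over any fixed field. Set
\begin{equation}\label{eq:Sigma}
E_\infty:=2\sqrt{\frac{k-1}k},\qquad
\Sigma(E):=\frac12\log(k-1)-\frac{k-2}{4(k-1)}E^2 .
\end{equation}
The function $\Sigma$ is positive on the \emph{bulk band} $[-E_\infty,E_\infty]$.

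At levels $E\sqrt d$ with $E>E_\infty$, almost all critical points are local maxima, so counting critical points counts the components of $\cX_u$ \cite{ABC,Su}. Aza\"is, Dalmao and De Castro \cite{ADD} make the comparison between the two expected counts non-asymptotic for $u\ge8E_\infty\sqrt{d-1}$, and note that the bulk band is outside the scope of their method.

The bulk band raises different questions. How low can a local maximum be? At which level does the last isolated component disappear? In which degrees does $\cX_u$ have homology, and how much? Expected counts give only one-sided answers, because critical points cancel in homology and because an expectation can be carried by rare samples.

\subsection{Reduction to the Gaussian Orthogonal Ensemble}

Write $n=d-1$. We normalize the Gaussian Orthogonal Ensemble (GOE) by the density proportional to $\exp(-n\tr G^2/4)$. Its eigenvalues $\lambda_1>\dots>\lambda_n$ then follow the semicircle law $\sigma$ on $[-2,2]$. For $y\perp x$,
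\begin{equation}\label{eq:expansion}
X\Big(\frac{x+y}{|x+y|}\Big)=(1+|y|^2)^{-k/2}\sum_{l=0}^kX_l(y),
\qquad \E[X_l(y)X_l(y')]=\binom kl\langle y,y'\rangle^l,
\end{equation}
where the $X_l$ are independent Gaussian forms of degree $l$. Hence the Riemannian Hessian is
\begin{equation}\label{eq:hessian}
\nabla^2X(x)=\sqrt{k(k-1)n}\,\big(G_x-z(X(x))\big),\qquad z(u):=\frac{2u}{E_\infty\sqrt n},
\end{equation}
where $G_x$ is a GOE matrix independent of $X(x)$ and $\nabla X(x)$. The \emph{index} of a critical point is here its number of positive Hessian eigenvalues, so that local maxima have index $0$. The quantity that governs $b_j$ is
\begin{equation}\label{eq:m}
m(z,j):=\min\big\{\P(\lambda_{j+1}>z),\ \P(\lambda_{j+1}<z)\big\}.
\end{equation}

\subsection{Main theorem and two sharp thresholds}

\begin{theorem}[Quenched Betti numbers in the bulk band]\label{thm:main}
Fix $k\ge3$. Let $u=u_d$ and $j=j_d\in\{0,\dots,d-2\}$ be deterministic sequences with $u/\sqrt d\to E\in[-E_\infty,E_\infty]$. Put $I_d:=-\frac1d\log m(z(u),j)$. Then
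\[
\frac1d\log\big(1+b_j(u)\big)-\big(\Sigma(E)-I_d\big)_+\longrightarrow0\qquad\text{in probability.}
\]
If $\liminf I_d>\Sigma(E)$, then $b_j(u)=0$ with probability at least $1-e^{-cd}$, for some $c>0$ and all large $d$.
\end{theorem}

At the edge of the band, let $u_{\rm low}$ be the smallest value of $X$ at a local maximum, and let $u_{\rm conn}:=\inf\{u:\cX_u\text{ has at least two components}\}$.

\begin{theorem}[Lowest local maximum and connectivity threshold]\label{thm:edge}
Fix $k\ge3$ and put
\[
s_k:=\big(3\Sigma(E_\infty)\big)^{1/3}=\Big(\frac32\log(k-1)-\frac{3(k-2)}k\Big)^{1/3}.
\]
Both $u_{\rm low}$ and $u_{\rm conn}$ equal $E_\infty\big(\sqrt d-(s_k+o_\P(1))\,d^{1/6}\big)$. Moreover, for fixed $s>0$, fixed $j\ge0$ and $u=E_\infty(\sqrt d-s\,d^{1/6})$,
\[
\frac1d\log\big(1+b_j(u)\big)\longrightarrow\frac13\,(s_k^3-s^3)_+\qquad\text{in probability.}
\]
The same limit holds with $b_j(u)$ replaced by the number of local maxima of value at most $u$.
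\end{theorem}

For example, $s_3\approx0.341$. Inside the band the homology occupies a window of degrees.

\begin{theorem}[The homology window]\label{thm:bulk}
Fix $k\ge3$ and let $u/\sqrt d\to E$ with $|E|<E_\infty$. Put $j_\star:=n\,\sigma([z(u),2])$.
\begin{enumerate}
\item[\textup{(i)}] If $j=j_\star+(s+o(1))\sqrt{d\log d}$ with $s\in\R$, then
\[
\frac1d\log\big(1+b_j(u)\big)\longrightarrow\big(\Sigma(E)-\pi^2s^2\big)_+\qquad\text{in probability.}
\]
\item[\textup{(ii)}] The smallest and the largest $j$ with $b_j(u)\neq0$ are
$j_\star\mp\big(\frac1\pi+o_\P(1)\big)\sqrt{\Sigma(E)\,d\log d}$.
\item[\textup{(iii)}] Both statements hold for the reduced homology, in degrees at most $d-3$, of the hypersurface $\{X=0\}\subset\mathbb S^{d-1}$, with $j_\star=n/2$ and $\Sigma(0)=\frac12\log(k-1)$.
\end{enumerate}
\end{theorem}

A smooth complex projective hypersurface has the homology of a hyperplane outside the middle degree. Part (iii) says that a random real hypersurface has the homology of an equator outside a window of half-width $\pi^{-1}\sqrt{\frac12\log(k-1)\,d\log d}$ around the middle degree, and that this constant is sharp.

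\begin{remark}[Scope]
The results are asymptotic in $d$ at fixed $k$, and they determine Betti numbers up to factors $e^{o(d)}$. The lower bounds hold along each deterministic sequence $(u_d,j_d)$. We do not claim them for all levels and degrees simultaneously, and we make no claim for $|E|>E_\infty$.
\end{remark}

\subsection{Related work and contributions}

Auffinger, Ben Arous and \v Cern\'y \cite{ABC} computed the annealed complexity. They showed that critical points of fixed index do not occur below $(E_\infty-\eps)\sqrt d$, so the term $E_\infty\sqrt d$ in Theorem~\ref{thm:edge} goes back to their work. Fyodorov \cite{Fy} related the expected number of maxima to the largest GOE eigenvalue. Auffinger and Ben Arous \cite{AB} found that the mean Euler characteristic oscillates in the bulk band with exponentially large amplitude.

Subag \cite{Su} proved concentration of the number of critical points beyond $E_\infty$, and matched the first two moments at exponential scale inside the band. Auffinger and Gold \cite{AG} treated saddles of fixed index beyond $E_\infty$. Subag and Zeitouni \cite{SZ} proved concentration inside the band for $k\ge32$, without restriction on the index. The critical points needed here lie in the band and have an index so atypical that they form an exponentially small fraction of the total.

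Betti numbers of Kostlan hypersurfaces have mostly been studied in the opposite regime, with $d$ fixed and $k\to\infty$; see Gayet and Welschinger \cite{GW1,GW2} and Wigman \cite{Wi}. Lower bounds there come from local constructions, following Nazarov and Sodin \cite{NS}. Ours is also local, but it uses a pair of critical points that are about to cancel, which costs nothing at exponential scale.

\medskip
\noindent{\bf Contributions.} The proof of Theorem~\ref{thm:main} has three parts.
\emph{(i)} An atypical index can be realized, at no extra exponential cost, by spectra that have small trace and lie within $o(1)$ of the semicircle quantiles in Euclidean norm (Proposition~\ref{prop:regular}).
\emph{(ii)} Such spectra decorrelate between two points of the sphere up to a factor $1+o(1)$, although they are exponentially rare (Proposition~\ref{prop:two}). This is delicate for $k=3$, where the Hessians at two orthogonal points share a column. We use the coupling of Dyson Brownian motions of \cite{BEYY}, a Harnack-type bound in the spirit of \cite{Wa}, and an interpolation resembling that of \cite{Sa}.
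\emph{(iii)} Each of the resulting critical points carries a pair of linked spheres, and so contributes an independent homology class (Lemma~\ref{lem:fold}).

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\tr\lambda=\sum_i\lambda_i$. The quantiles $\gamma_i$ are defined by $\sigma([\gamma_i,2])=i/n$, and $N(z)=\#\{i:\lambda_i>z\}$. We put $\Omega(z)=\int\log|z-x|\,\sigma(\mathrm dx)$. One has $\Omega(z)\le z^2/4-1/2$, with equality on $[-2,2]$. The standard normal density is $\varphi$. Constants $c,C>0$ do not depend on $d$. In the proofs $z=z(u)$ converges to a point of $[-2,2]$, and $m=m(z,j)$.

\section{GOE spectra with an atypical index}

\subsection{Standard tools}

The ordered spectrum has law $\mu\propto e^{-\mathcal H}$ on the Weyl chamber, where $\mathcal H(\lambda)=\frac n4|\lambda|^2-\sum_{i<l}\log(\lambda_i-\lambda_l)$. Put $\omega(x):=x-\log(1+x)\ge0$.

\step{Rigidity and concentration.} By \cite{EYY}, for all $\eps,C>0$, with probability $1-O(n^{-C})$,
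\[
|\lambda_i-\gamma_i|\le n^{-2/3+\eps}\min(i,n+1-i)^{-1/3}\quad\text{for all }i.
\]
In particular $|\lambda-\gamma|\le n^{-1/4}$ with high probability. By Gaussian concentration \cite{AGZ}, a fixed deviation of the empirical measure from $\sigma$ has probability at most $e^{-cn^2}$. Likewise $\P(\|\lambda-\gamma\|_\infty>\eps)\le e^{-cn}$, and $\P(\|G\|>K)\le e^{-cK^2n}$ for $K\ge3$.

\step{Convexity.} Since $\nabla^2\mathcal H\succeq n/2$, each $\lambda_i$ has a log-concave density. Under $\mu$ conditioned on any convex set, $\operatorname{Var}\sum_i\psi(\lambda_i)\le2\|\psi'\|_\infty^2$. For any law $\nu$ there is a coupling of $\lambda\sim\mu$ and $\lambda+v\sim\nu$ with
\begin{equation}\label{eq:bregman}
\E\,D_\lambda(v)\le\KL(\nu\|\mu),\qquad
D_\lambda(v):=\frac n4|v|^2+\sum_{i<l}\omega\Big(\frac{v_i-v_l}{\lambda_i-\lambda_l}\Big).
\end{equation}
This is the transport inequality for the cost $\mathcal H(\lambda+v)-\mathcal H(\lambda)-\nabla\mathcal H(\lambda)\cdot v$; see \cite{BL,CE}. It extends to our singular $\mathcal H$ by approximating $-\log$ with finite convex functions. We also use the elementary bound
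\begin{equation}\label{eq:entropy}
\nu(A)\log\frac1{\mu(A)}\le\KL(\nu\|\mu)+\log2 .
\end{equation}

\step{Change of variables} (as in \cite{Jo}). Let $\psi$ be bounded with Lipschitz constant less than $1$. Write $\psi_{il}$ for its divided difference at $\lambda_i,\lambda_l$, with $\psi_{ii}=\psi'(\lambda_i)$, and put
\[
\cA[\psi]=\frac n2\sum_i\lambda_i\psi(\lambda_i)-\sum_{i\le l}\psi_{il},\qquad
\cD[\psi]=\frac n4\sum_i\psi(\lambda_i)^2+\sum_{i\le l}\omega(\psi_{il}).
\]
If $\nu^\psi$ is the image of $\nu$ under $\lambda_i\mapsto\lambda_i+\psi(\lambda_i)$, then
\begin{equation}\label{eq:change}
\E_\mu e^{-\cA[\psi]-\cD[\psi]}=1,\qquad
\KL(\nu^\psi\|\mu)=\KL(\nu\|\mu)+\E_\nu\big[\cA[\psi]+\cD[\psi]\big].
\end{equation}
Differentiating the first identity gives $\E_\mu\cA[\psi]=0$. The same holds for $\mu$ conditioned on $\{\lambda_i\in J\}$, if $\psi$ vanishes on the interval $J$.

\step{Monotonicity.} The density of $\mu$ is log-supermodular. Let $\mu_y$ be its conditional law given $\lambda_i=y$. By the Holley and FKG inequalities \cite{KR}, for $y\le y'$,
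\begin{equation}\label{eq:monotone}
\mu_y\ \preceq\ \mu_{y'}\ \preceq\ \big(\mu_y\text{ translated by }(y'-y)(1,\dots,1)\big)
\end{equation}
in the coordinatewise stochastic order. For the second relation, note that the density of $\mu_{y'}$ with respect to the translate is a decreasing function of $\tr\lambda$.

\subsection{The cost of an index}

\begin{lemma}[Neighbouring indices]\label{lem:neighbour}
For all fixed $L$ and $C$, uniformly over $i,i'\in\{0,\dots,n\}$ with $|i-i'|\le L$,
\[
\P(N(z)=i)\le e^{o(n)}\,\P(N(z)=i')+e^{-Cn}.
\]
In particular, $\P(|N(z)-j|\le L)\le e^{o(n)}m+e^{-Cn}$.
\end{lemma}

\begin{proof}
Label the eigenvalues exchangeably. Outside an event of probability $e^{-2Cn}$, the first $n-1$ of them are bounded by a constant and have empirical measure within $o(1)$ of $\sigma$. Given them, the last has density proportional to $\exp(-ny^2/4+\sum_l\log|y-\lambda_l|)$.

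Truncating the logarithm from below shows that the integral of this function is at most $e^{-n/2+o(n)}$. By Jensen's inequality, its integral over $[z,z+\eps]$, and also over $[z-\eps,z]$, is at least $e^{-n/2-O(\eps)n-o(n)}$. So the last eigenvalue falls on either side of $z$ with conditional probability $e^{-o(n)}$. Exchangeability costs a factor at most $n$, which proves the case $|i-i'|=1$. The general case follows by iteration. For the last claim use $m\ge\min\{\P(N(z)=j),\P(N(z)=j+1)\}$.
\end{proof}

\begin{proposition}[Two explicit rates]\label{prop:tails}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If $z=2-(t+o(1))n^{-1/3}$ with $t>0$, and $j$ is fixed, then $-\frac1n\log m\to t^3/24$.
\item[\textup{(ii)}] If $\lim z\in(-2,2)$ and $j=n\sigma([z,2])+(s+o(1))\sqrt{n\log n}$, then $-\frac1n\log m\to\pi^2s^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{app:deferred}.
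\end{proof}

These are the constants suggested by the Tracy--Widom left tail and by the Coulomb gas computations of \cite{DM,MNSV}. We include proofs because we need them at speed $n$.

\subsection{Regular spectra with a prescribed index}

\begin{proposition}[Regular realization]\label{prop:regular}
Suppose $m\ge e^{-Cn}$. There are $\eps_n\to0$, with $\eps_n\ge n^{-1/4}$, and an open set $\cS$ of spectra with $\mu(\cS)\ge e^{-o(n)}m$, such that every $\lambda\in\cS$ satisfies
\begin{gather}
|\lambda-\gamma|<\eps_n,\qquad|\tr\lambda|<n^{1/8},\label{eq:regular}\\
\lambda_{j+1}\in J:=(z-2n^{-20},\,z-n^{-20}),\qquad|\lambda_i-\lambda_{j+1}|>n^{-3}\quad(i\ne j+1).\label{eq:fine}
\end{gather}
\end{proposition}

\begin{proof}
\step{Conditioning.} Translating all eigenvalues by $O(n^{-20})$ changes the density by a factor $1+o(1)$ on $\{\|G\|\le K\}$. So both tails of $\lambda_{j+1}$ at any point of $J$ are at least $m/3$. A log-concave density of variance at most $1$ is at least a constant times its smaller tail. Therefore $\nu:=\mu(\,\cdot\mid\lambda_{j+1}\in J)$ satisfies
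\[
\KL(\nu\|\mu)\le\log(1/m)+O(\log n)\le Cn .
\]
Also $z-\gamma_{j+1}\to0$, since otherwise $m\le e^{-cn^2}$ along a subsequence. By \eqref{eq:monotone}, $\|\lambda-\gamma\|_\infty\to0$ in $\nu$-probability.

\step{The trace.} Fix $\eps>0$. Points have zero $H^{1/2}$ capacity. Hence there is a smooth compactly supported $\chi$, equal to $1$ near $\lim z$, with
\[
\int\chi^2\,\mathrm d\sigma+\iint\Big(\frac{\chi(x)-\chi(y)}{x-y}\Big)^2\sigma(\mathrm dx)\,\sigma(\mathrm dy)\le\eps^2 .
\]
For $t=\pm1/(\eps\sqrt n)$ and large $n$ we get $\E_\nu\cD[t\chi]\le Cn$, with $C$ independent of $\eps$. The entropy inequality and \eqref{eq:change} give $\E_\nu[-t\cA[\chi]-\cD[t\chi]]\le\KL(\nu\|\mu)$. Thus $|\E_\nu\cA[\chi]|\le C\eps n^{3/2}$.

Now $\E_\nu\cA[1-\chi]=0$ and $\cA[1]=\frac n2\tr\lambda$. It follows that $\E_\nu\tr\lambda=o(\sqrt n)$, while $\operatorname{Var}_\nu\tr\lambda\le2$. By \eqref{eq:monotone}, $\nu$ and $\mu$ can be coupled so that all coordinates move in the same direction. The $\ell^1$ distance between the two spectra is then the absolute difference of their traces. Hence $\|\lambda-\gamma\|_1=o(\sqrt n)$ in $\nu$-probability.

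\step{Euclidean distance.} Take the coupling \eqref{eq:bregman}. By the previous steps, $\|v\|_\infty=o(1)$ and $\|v\|_1=o(\sqrt n)$ in probability. Fix a small $\eta>0$ and keep in $D_\lambda(v)$ only the pairs with $|\lambda_i-\lambda_l|\ge\eta$. For these pairs we may use $\omega(x)\ge x^2/3$. By rigidity, for every $i$,
\[
\sum_l(\lambda_i-\lambda_l)^{-2}\1_{\{|\lambda_i-\lambda_l|\ge\eta\}}\ge cn\eta^{-1/2}.
\]
Expanding the squares gives, with high probability,
\[
3D_\lambda(v)\ge cn\eta^{-1/2}|v|^2-\eta^{-2}\|v\|_1^2 .
\]
Since $\E D_\lambda(v)\le Cn$ and $\eta$ is arbitrary, $|\lambda-\gamma|\to0$ in $\nu$-probability.

\step{Gaps.} Integrate by parts under $\nu$ along the vector $(\1_{\{l>j+1\}})_l$. This gives
\[
\E_\nu\sum_{i\le j+1<l}\frac1{\lambda_i-\lambda_l}=-\frac n2\,\E_\nu\sum_{l>j+1}\lambda_l\le Cn^2 .
\]
The same argument applies on the other side of $\lambda_{j+1}$. By Markov's inequality, \eqref{eq:fine} has $\nu$-probability $1-O(1/n)$.

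\step{Recentring.} Let $\psi=1-\chi$, for one fixed small $\eps$, and put $t=-\E_\nu\tr\lambda/\E_\nu\sum_i\psi(\lambda_i)=o(n^{-1/2})$. Under $\nu^{t\psi}$ the trace has mean zero and bounded variance. The map moves the spectrum by $o(1)$ in Euclidean norm and is the identity near $z$. So, for a suitable $\eps_n\to0$, the open set $\cS$ defined by \eqref{eq:regular}--\eqref{eq:fine} has $\nu^{t\psi}$-probability $1-o(1)$. Since $\E_\nu\cA[\psi]=0$, \eqref{eq:change} gives
\[
\KL(\nu^{t\psi}\|\mu)=\KL(\nu\|\mu)+O(n^2t^2)\le\log(1/m)+o(n).
\]
Apply \eqref{eq:entropy}.
\end{proof}

\section{Decorrelation of the Hessians at two points}

In this section $m\ge e^{-Cn}$, the set $\cS$ is given by Proposition~\ref{prop:regular}, and
\[
f(G):=\1\{\operatorname{spec}G\in\cS\}/\mu(\cS).
\]

\subsection{Smoothing of a regular spectrum}

We work with symmetric matrices of size $n'=n-l$, $l\le3$, under the Gaussian density proportional to $e^{-n\tr M^2/4}$. Norms $\|\cdot\|_a$ refer to this measure. Let $P_t$ be the Ornstein--Uhlenbeck semigroup, given by $M\mapsto e^{-t}M+\sqrt{1-e^{-2t}}\,M'$ with $M'$ an independent Gaussian matrix. Write $p=e^{-2t}$.

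Call a spectrum of size $n'$ \emph{regular} if it satisfies \eqref{eq:regular}, with the quantiles of size $n'$ and with both bounds multiplied by a large constant. By interlacing, the principal minors of size $n'$ of a matrix with spectrum in $\cS$ are regular. A Gaussian matrix is regular with probability $1-o(1)$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Fix $p_0<1$. Uniformly over conjugation-invariant probability densities $q$ supported on regular spectra, and over $p\le p_0$,
\[
\|P_tq\|_2^2\le\exp\big(o(1)(1+np^2)\big).
\]
\end{lemma}

Hypercontractivity alone would give $\exp(Cnp)$ for the density $f$. That is too weak when $k=3$, where typically $p\asymp n^{-1/2}$.

\begin{proof}
\step{A first bound.} Let $\lambda$ have the spectral law of $q$. Let $\lambda'$ be a Gaussian spectrum conditioned to be regular. Conjugate both by the same Haar orthogonal matrix. The second matrix has density at most $1+o(1)$, and this persists under $P_t$.

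The functional $(\nu,\nu')\mapsto\int(\mathrm d\nu/\mathrm d\nu')^a\,\mathrm d\nu'$ is jointly convex, and it is explicit for two Gaussian measures with the same covariance. For $a\in\{2,4\}$ this gives
\begin{equation}\label{eq:harnack}
\|P_tq\|_a^a\le(1+o(1))\,\E\exp\Big(\frac{a(a-1)\,n\,|\lambda-\lambda'|^2}{4(e^{2t}-1)}\Big).
\end{equation}
Since $|\lambda-\lambda'|\le C\eps_n$, the lemma follows when $t\le2$ or $t\ge\log n$. Assume from now on that $2<t<\log n$.

\step{Coupling.} Run the eigenvalue dynamics
\[
\mathrm d\lambda_i=\frac2{\sqrt n}\,\mathrm dB_i+\Big(-\lambda_i+\frac2n\sum_{l\ne i}\frac1{\lambda_i-\lambda_l}\Big)\mathrm ds
\]
from $\lambda$ and from $\lambda'$, with the same Brownian motion. The difference $v=\lambda-\lambda'$ solves
\[
\dot v_i=-v_i-\frac2n\sum_{l\neq i}\kappa_{il}(v_i-v_l),\qquad
\kappa_{il}=\frac1{(\lambda_i-\lambda_l)(\lambda_i'-\lambda_l')}>0 .
\]
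So $|v|$ decreases and $\tr v_s=e^{-s}\tr v_0$. The centred vector $w=v-(\tr v/n')(1,\dots,1)$ satisfies
\begin{equation}\label{eq:energy}
\frac12\frac{\mathrm d}{\mathrm ds}|w|^2=-|w|^2-\frac1n\sum_{i\ne l}\kappa_{il}(w_i-w_l)^2 .
\end{equation}
Fix a small constant $\eps_0$. Outside an event of probability $e^{-cn}$, both spectra stay within $\eps_0$ of the quantiles in $\ell^\infty$ up to time $\log n$. For $\lambda'$ this follows from Gaussian concentration for the matrix process, applied on $O(\log n)$ short time intervals. For $\lambda$ it follows from $|v|=o(1)$.

\step{Contraction.} Let $U_a$ be the orthonormal polynomials of $\sigma$, so that $U_1(x)=x$. For $\rho=0.9$ consider the classical kernel
\[
K(x,y)=\sum_{a\ge0}\rho^aU_a(x)U_a(y)=\frac{1-\rho^2}{\rho^2(x-y)^2+(1-\rho)^2\big((1+\rho)^2-\rho xy\big)} .
\]
On $[-2,2]^2$ its denominator is at least $\rho^2(x-y)^2+(1-\rho)^4$. For small $\eps_0$ we therefore have $\kappa_{il}\ge\rho^2K(x,y)/(1-\rho^2)$ whenever $x$ and $y$ lie in the quantile cells $i$ and $l$.

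View $w$ as a step function on these cells, with coefficients $\hat w_a$ in the basis $(U_a)$. Then $\hat w_0=0$, and
\[
\frac1{n'}\sum_{i\ne l}\kappa_{il}(w_i-w_l)^2\ge\frac{2\rho^2n'}{1-\rho^2}\sum_a(1-\rho^a)\hat w_a^2\ge2\rho^2\big(|w|^2-n'\hat w_1^2\big).
\]
Put $A=w\cdot(\lambda+\lambda')/(2\sqrt{n'})$, so that $\sqrt{n'}\,\hat w_1=A+O(\eps_0|w|)$. Since $2\rho^2=1.62$, \eqref{eq:energy} yields
\begin{equation}\label{eq:gronwall}
\frac{\mathrm d}{\mathrm ds}|w|^2\le-5|w|^2+8A^2 .
\end{equation}
The quantity $2\sqrt{n'}A$ is the difference of the squared norms of the two centred spectra. It\^o's formula therefore gives $\mathrm dA=-2A\,\mathrm ds+2(nn')^{-1/2}\,w\cdot\mathrm dB$.

Let $\delta=C\eps_n$ bound $|w_0|$, so that $|A_0|\le2\delta$. Stop when $e^{2s}|w_s|$ reaches $10\delta$. Until then the martingale $e^{2s}A_s$ has quadratic variation at most $C\delta^2n^{-2}\log n$. So it stays within $3\delta$ of zero, outside an event of probability $e^{-cn}$. By \eqref{eq:gronwall}, $y=e^{4s}|w|^2$ then obeys $\dot y\le-y+72\delta^2$, and the stopping time is not reached. Thus, on an event $\mathcal E$ of probability at least $1-e^{-cn}$,
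\[
n|v_{t-1}|^2\le Cn^{1/4}p+Cn\eps_n^2p^2=o(1)(1+np^2).
\]

\step{Conclusion.} Split $P_{t-1}q=q_1+q_2$ according to whether $\mathcal E$ occurs. The argument for \eqref{eq:harnack}, restricted to $\mathcal E$ and run for one unit of time, gives $\|P_1q_1\|_2^2\le\exp(o(1)(1+np^2))$. By \eqref{eq:harnack} and H\"older's inequality,
\[
\|P_1q_2\|_2\le\|q_2\|_1^{1/3}\,\|P_{t-1}q\|_4^{2/3}\le e^{-cn+o(n)} .\qedhere
\]
\end{proof}

\subsection{Freezing the first row}

Let $y=(\alpha_i,\beta_i)_{i\le l}$ with $\beta_i>0$, and let $M$ be symmetric of size $n-l$. Denote by $[y;M]$ the symmetric matrix with lower right block $M$ whose first $l$ rows are tridiagonal, with diagonal $(\alpha_i)$ and superdiagonal $(\beta_i)$.

By Householder reduction \cite{DE}, a GOE matrix is conjugate to $[y;M]$ through an orthogonal matrix fixing $e_1$. Here $M$ is Gaussian, $\alpha_i\sim\mathcal N(0,2/n)$ and $\beta_i\sim\chi_{n-i}/\sqrt n$, all independent. Define
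\[
R_l(y)=\|f([y;\cdot\,])\|_1,\qquad
\Phi_l(y)=\|P_tf([y;\cdot\,])\|_2^2,\qquad
\langle y\rangle=1+n\sum_{i\le l}\big(\alpha_i^2+(\beta_i-1)^2\big).
\]

\begin{lemma}[Frozen row]\label{lem:row}
Uniformly in $y$ and in $p\le p_0<1$,
\[
R_1(y)\le e^{o(n)},\qquad\Phi_1(y)\le\exp\big(o(1)(\langle y\rangle+np^2)\big).
\]
\end{lemma}

\begin{proof}
\step{Exponential scale.} For $l\le3$, let $\cS_l$ be the set of lower right blocks of size $n-l$ of matrices with spectrum in $\cS$. This set is open and conjugation-invariant, and its elements are regular. If the block of a GOE matrix lies in $\cS_l$, interlacing gives $|N(z)-j|\le l$. By Lemma~\ref{lem:neighbour}, $\cS_l$ has Gaussian measure at most $e^{o(n)}\mu(\cS)$.

Thus $f([y;\cdot\,])$ is at most $e^{o(n)}$ times the normalized indicator of $\cS_l$. Together with Lemma~\ref{lem:smooth}, this gives
\begin{equation}\label{eq:crude}
R_l(y)\le e^{o(n)},\qquad\Phi_l(y)\le e^{o(n)}\qquad(l\le3).
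\end{equation}

\step{A sharper bound on $R_l$.} We claim that
\begin{equation}\label{eq:R}
R_l(y)\le\exp(o(1)\langle y\rangle)\qquad(l\le2).
\end{equation}
By \eqref{eq:crude} we may assume $\langle y\rangle\le c_0n$ with $c_0$ small. The parameters $y$ correspond bijectively and smoothly to the moments $\xi=(e_1^\top G^ae_1)_{1\le a\le2l}$. Let $h_\lambda$ be the density of $\xi$ given the spectrum $\lambda$. By Bayes' formula, for almost every $y$,
\[
R_l(y)=\E_\mu[f\,h_\lambda(\xi)]\,/\,\E_\mu[h_\lambda(\xi)] .
\]
Put $\mathbf a(x)=(1,x,\dots,x^{2l})$ and let $g_i$ be independent standard normal variables. Up to a factor independent of $\lambda$, $h_\lambda(\xi)$ is the density of $S=\sum_ig_i^2\,\mathbf a(\lambda_i)$ at the point $n(1,\xi)$. The log-Laplace transform of $S$ is
\[
L_\lambda(\theta)=-\frac12\sum_i\log\big(1-2\theta\cdot\mathbf a(\lambda_i)\big).
\]
Near $0$ the Hessian of $L_\gamma/n$ is bounded above and below. So there is $\theta$ with $\nabla L_\gamma(\theta)=n(1,\xi)$ and $|\theta|\le C\sqrt{\langle y\rangle/n}$. For regular $\lambda$ we have $\|\lambda-\gamma\|_1=o(\sqrt n)$, whence
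\[
|L_\lambda-L_\gamma|(\theta)=o(\langle y\rangle^{1/2}),\qquad
|\nabla L_\lambda-\nabla L_\gamma|(\theta)=o(\sqrt n),\qquad
\|\nabla^2L_\lambda-\nabla^2L_\gamma\|(\theta)=o(n).
\]
Tilt the law of $S$ by $\theta$. It remains a sum of independent terms with bounded third moments. Its characteristic function at $\zeta$ is bounded by $(1+c|\zeta|^2)^{-cn}$, because $|\zeta\cdot\mathbf a(\lambda_i)|\ge c|\zeta|$ for a positive fraction of the indices. By Fourier inversion, the tilted density at $n(1,\xi)$ is $(1+o(1))\det(2\pi\nabla^2L_\gamma(\theta))^{-1/2}$.

Therefore $h_\lambda(\xi)\le e^{o(1)\langle y\rangle}h_{\lambda'}(\xi)$ for all regular $\lambda,\lambda'$. This proves \eqref{eq:R} almost everywhere. Since $\cS$ is open, $R_l$ is lower semicontinuous, and the bound holds everywhere.

\step{Interpolation.} Write $M=(B,M')$, where $B$ is the first row and $M'$ the remaining block. The semigroup acts independently on the two parts. Let $F(B,M')$ be $f([y;\cdot\,])$ smoothed by $P_t$ in $M'$ only. Put $\vartheta=2p/(1+p)$. Gaussian hypercontractivity in $B$ and H\"older's inequality give
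\[
\Phi_l(y)\le\E_{M'}\|F\|^2_{L^{1+p}(B)}\le\Big(\E_{M'}\|F\|_{L^1(B)}^2\Big)^{1-\vartheta}\Big(\E_{M'}\|F\|_{L^2(B)}^2\Big)^{\vartheta}.
\]
The function $\E_Bf([y;(B,M')])$ is conjugation-invariant in $M'$, is supported on regular spectra, and has mass $R_l(y)$. By Lemma~\ref{lem:smooth}, the first bracket is at most $R_l(y)^2e^{o(1)(1+np^2)}$. Rotating the off-diagonal part of $B$ onto the first axis identifies the second bracket with $\E\,\Phi_{l+1}(y,\alpha_{l+1},\beta_{l+1})$.

Use this for $l=2$, with \eqref{eq:crude} for $\Phi_3$, and then for $l=1$. The variables $\sqrt n\,\alpha_2$ and $\sqrt n(\beta_2-1)$ are uniformly sub-Gaussian. So \eqref{eq:R} yields
\[
\log\Phi_1(y)\le o(1)(\langle y\rangle+np^2)+\vartheta^2o(n).
\]
Since $\vartheta\le2p$, the lemma follows.
\end{proof}

\subsection{The two-point estimate}

For $\langle x,x'\rangle=r\in(-1,1)$ and $u_1,u_2\in[u,u+1]$, define
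\[
\Psi(r)=\E\big[f(G_x)f(G_{x'})\ \big|\ X(x)=u_1,\ X(x')=u_2,\ \nabla X(x)=\nabla X(x')=0\big].
\]

\begin{proposition}[Decorrelation]\label{prop:two}
Fix $r_0<1$. Uniformly in $u_1,u_2$ and $r$,
\[
\Psi(r)\le\exp\big(o(1)(1+nr^2)\big)\quad\text{for }|r|\le r_0,\qquad
\Psi(r)\le e^{o(n)}/m\quad\text{for }|r|<1 .
\]
\end{proposition}

\begin{proof}
At each of the two points, choose a frame whose first vector points towards the other. Complete both frames by the same basis of $\{x,x'\}^\perp$. Decompose $X$ according to the degree in the variables of $\{x,x'\}^\perp$. The parts are independent, and the conditioning involves only degrees $0$ and $1$.

The corner entries of $G_x$ and $G_{x'}$ come from degree $0$. The remaining entries of their first rows come from degree $1$. Their lower right blocks come from degree $2$. So these blocks are Gaussian matrices with entrywise correlation $r^{k-2}$, independent of both first rows and of the conditioning.

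Let $y=(\alpha_1,\beta_1)$ record the corner of $G_x$ and the norm of the rest of its first row. Since $f\le e^{o(n)}/m$, the bound on $R_1$ gives the second claim. For the first, the Hermite expansion, the Cauchy--Schwarz inequality and the symmetry between the two points reduce the problem to bounding $\E\,\Phi_1(y)$ with $p=|r|^{k-2}\le|r|$.

Conditionally, $\alpha_1$ is Gaussian with variance at most $2/n$ and mean $O(|r|)$. The other entries of the first row are independent centred Gaussian variables with variance at most $1/n$ and equal to $(1+O(|r|))/n$. Indeed, the regression coefficients are smooth in $r$. At $r=0$, because $k\ge3$, the corner is uncorrelated with the two values and the other entries are uncorrelated with the two gradients.

It follows that $\E e^{\eps\langle y\rangle}\le e^{C\eps(1+nr^2)}$ for small $\eps$. Lemma~\ref{lem:row} completes the proof.
\end{proof}

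\section{Topology of the excursion sets}

\subsection{Upper bound}

Almost surely $X$ is a Morse function. Morse theory for $-X$, together with the exact sequence of the pair $(\mathbb S^n,\cX_u)$, gives for $0\le j\le n-1$
\begin{equation}\label{eq:morse}
\begin{aligned}
b_j(u)&\le\#\{\text{critical points of index $j$ and value}\ge u\},\\
b_j(u)&\le\#\{\text{critical points of index $j+1$ and value}\le u\}.
\end{aligned}
\end{equation}

\begin{lemma}[First moment]\label{lem:first}
Fix $C$. If $\P(\lambda_{j+1}>z)\le\frac12$, the expected number of critical points of index at least $j$ and value at least $u$ is at most $e^{n\Sigma(E)+o(n)}(m+e^{-Cn})$. If $\P(\lambda_{j+1}<z)\le\frac12$, the same bound holds for those of index at most $j+1$ and value at most $u$.
\end{lemma}

\begin{proof}
The two cases are exchanged by $X\mapsto-X$, so we treat the first. By the Kac--Rice formula \cite{AW} and \eqref{eq:hessian}, the expectation is
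\begin{equation}\label{eq:KR}
V_n\int_u^\infty\E\big[|\det(G-z(v))|\,\1_{\{N(z(v))\ge j\}}\big]\varphi(v)\,\mathrm dv,
\qquad V_n:=|\mathbb S^n|\Big(\frac{(k-1)n}{2\pi}\Big)^{n/2}.
\end{equation}
Here $V_n=(e(k-1))^{n/2}e^{o(n)}$. Truncate the logarithm from below and use the concentration of Lipschitz linear statistics. For each $\eps>0$ this gives, uniformly over $z'$ and events $A$,
\[
\E\big[|\det(G-z')|\,\1_A\big]\le e^{n\Omega(z')+\eps n}\big(\P(A)+e^{-cn^2}\big).
\]
The resulting exponent at $v=E'\sqrt n$ is
\[
\tfrac12+\tfrac12\log(k-1)-\tfrac12E'^2+\Omega(2E'/E_\infty)\le\Sigma(E').
\]
For $v\ge u$, Lemma~\ref{lem:neighbour} gives $\P(N(z(v))\ge j)\le m+\P(N(z)=j)\le e^{o(n)}m+e^{-Cn}$. This settles the case $E\ge0$, because $\Sigma$ decreases on $[0,\infty)$.

If $E<0$, the hypothesis implies $j\ge n\sigma([z,\infty))-o(n)$. Hence $\P(N(z+\eps)\ge j)\le e^{-cn^2}$, and only the values $v=u+o(\sqrt n)$ contribute.
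\end{proof}

\subsection{Folds and linked spheres}

Assume $m\ge e^{-Cn}$ and let $\cS$ be as above. Call a critical point $x$ a \emph{fold} if
\begin{equation}\label{eq:fold}
u<X(x)<u+n^{-70},\qquad\operatorname{spec}G_x\in\cS,\qquad|T|>1/n,\qquad\max|X|<C_0\sqrt d .
\end{equation}
Here $T=X_3(e)/\sqrt{k(k-1)n}$ in the notation of \eqref{eq:expansion}, and $e$ is a unit eigenvector of $G_x$ for $\lambda_{j+1}$. The forms $X_l$, $l\ge3$, are independent of the value, the gradient and $G_x$, and their suprema are $O(\sqrt d)$ with high probability. So, for large $C_0$, the last two conditions have probability $1-o(1)$ given $\nabla X(x)=0$ and the first two.

\begin{lemma}[Each fold carries a homology class]\label{lem:fold}
For large $n$, the number of folds is at most $b_j(u)$. Moreover, if $x$ is a fold, no critical point other than $\pm x$ lies within $n^{-21}$ of $\pm x$.
\end{lemma}

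\begin{proof}
\step{Local form.} Use the chart \eqref{eq:expansion}, with coordinates $te+y$, $y\perp e$. Choose the sign of $e$ so that $T>0$. The function $F=(X-X(x))/\sqrt{k(k-1)n}$ has bounded derivatives up to order four, by the last condition in \eqref{eq:fold}. Thus
\[
F(t,y)=g(t)+\tfrac12y^\top Hy+O\big(t^2|y|+|t||y|^2+|y|^3+t^4\big),\qquad g(t)=-\tfrac12\tau t^2+Tt^3 .
\]
By \eqref{eq:fine}, $\tau\asymp n^{-20}$, and all eigenvalues of $H$ exceed $n^{-3}/2$ in absolute value. Its positive and negative subspaces $V_+$ and $V_-$ have dimensions $j$ and $n-1-j$.

Put $a=\tau/T$ and $\eta=Ta^3$. Then $cn^{-20}\le a\le Cn^{-19}$, $\eta\ge cn^{-60}$, and $g(as)=\eta(s^3-s^2/2)$.

\step{Separation.} At a critical point within $n^{-10}$ of the origin, the equation $\partial_yF=0$ gives $|y|\le Cn^3t^2$. The equation $\partial_tF=0$ then reads $-\tau t+(3+o(1))Tt^2=0$. So either the point is the origin, or $t\sim a/3$ and $F\sim-\eta/54$. In the second case its value is below $u$. This proves the second assertion, and shows that distinct folds are at distance at least $n^{-10}/2$.

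\step{Linking.} Let $D_\pm=\{y\in V_\pm:\frac12|y^\top Hy|\le\eta\}$, and consider the spheres
\[
S_+=\partial\big([0,a]\times D_+\big),\qquad S_-=\partial\big([-a,a/3]\times D_-\big),
\]
of dimensions $j$ and $n-1-j$. On both, $|y|\le an^{-8}$, so the remainder in the expansion of $F$ is $o(\eta)$.

We have $g\ge-\eta/54$ on $[0,a]$ and $g(a)=\eta/2$. Also $F(0,y)\ge\frac14n^{-3}|y|^2-C|y|^3\ge0$ on $D_+$. Hence $X>u$ on $S_+$. Likewise $g\le0$ on $[-a,a/3]$, and $g\le-\eta/54$ at both endpoints. Hence $X<u$ on $S_-$.

The disc $[0,a]\times D_+$ meets $S_-$ transversally in the single point $(a/3,0)$. So $S_+$ and $S_-$ have linking number $\pm1$. Spheres attached to different folds lie in disjoint small balls and are unlinked. A linear combination of the cycles $S_+$ that bounds in $\cX_u$ has zero linking number with every $S_-$, and so is trivial.
\end{proof}

\subsection{Counting folds}

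\begin{proposition}[Second moment]\label{prop:count}
Suppose $-\frac1n\log m\to I<\Sigma(E)$. With probability tending to one there are at least $e^{n(\Sigma(E)-I)-o(n)}$ folds.
\end{proposition}

\begin{proof}
We weight the folds so as to cancel the determinant in the Kac--Rice formula:
\[
Z:=\sum_{x\text{ fold}}\frac{f(G_x)}{|\det(G_x-z(X(x)))|}.
\]
The conditions \eqref{eq:fold} are open, so the weighted formula \cite[Theorem~6.4]{AW} applies by monotone approximation. It gives
\[
\E Z=(1-o(1))\,\bar Z,\qquad\bar Z:=V_n\int_u^{u+n^{-70}}\varphi(v)\,\mathrm dv=e^{n(\Sigma(E)-\Omega(z))+o(n)}.
\]

\step{Size of the weights.} By \eqref{eq:regular}, at most $Cn^{2/3}$ eigenvalues of a fold lie within $n^{-1/3}$ of $z$. By \eqref{eq:fine}, none lies within $n^{-21}$ of $z(X(x))$. The function $\log\max(|\cdot|,n^{-1/3})$ is $n^{1/3}$-Lipschitz, and $\|\lambda-\gamma\|_1\le\sqrt n$. So the absolute determinant is $e^{n\Omega(z)+o(n)}$, and each weight is at most
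\begin{equation}\label{eq:weight}
\bar Z\,e^{-n(\Sigma(E)-I)+o(n)} .
\end{equation}
It is therefore enough to prove $\E Z^2\le(1+o(1))\bar Z^2$. By \eqref{eq:weight}, the pairs with $x'=\pm x$ contribute $o(\bar Z^2)$. By Lemma~\ref{lem:fold}, all other pairs have overlap $r$ with $1-r^2\ge n^{-43}$.

\step{Joint density of values and gradients.} Use the frames of Proposition~\ref{prop:two} and normalize all variables to unit variance. The $n-1$ transverse components of the two gradients have correlation $r^{k-1}$. The values and the remaining components have cross-covariance matrix
\[
Q=\begin{pmatrix}r^k&\sqrt k\,r^{k-1}\sqrt{1-r^2}\\ \sqrt k\,r^{k-1}\sqrt{1-r^2}&(k-1)r^{k-2}-kr^k\end{pmatrix}.
\]
The polynomial $\Delta(r)=\det(1-Q^2)$ equals $1$ at $r=0$. It is positive on $(-1,1)$, because a binary form of degree $k\ge3$ can take arbitrary values and first derivatives at two points. A direct computation gives
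\[
\Lambda(r):=\big[Q(1+Q)^{-1}\big]_{11}=\frac{r^k-r^{2k-2}}{1-r^{2k-2}+(k-1)r^{k-2}(1-r^2)} .
\]
Evaluate the joint density at zero gradients and values $u_1,u_2$, and divide by the product of the one-point densities. With $\bar u=(u_1+u_2)/2$, the ratio is at most
\[
(1-r^{2k-2})^{-(n-1)/2}\,\Delta(r)^{-1/2}\exp\big(\bar u^2\Lambda(r)+(u_1-u_2)^2\big).
\]
The overlap of two uniform points has density $(1+o(1))\sqrt{n/2\pi}\,(1-r^2)^{(n-2)/2}$. Dropping the last two conditions of \eqref{eq:fold}, we obtain
\begin{equation}\label{eq:second}
\frac{\E Z^2}{\bar Z^2}\le o(1)+(1+o(1))\sqrt{\frac n{2\pi}}\int_{1-r^2\ge n^{-43}}
\frac{e^{(n-1)\Gamma(r)+o(n)r^2}}{\sqrt{(1-r^2)\Delta(r)}}\ \sup_{u_1,u_2}\Psi(r)\,\mathrm dr,
\end{equation}
where
\[
\Gamma(r)=\frac12\log\frac{1-r^2}{1-r^{2k-2}}+E^2\max(\Lambda(r),0).
\]

\step{The overlap integral.} We use \cite[Lemma~7]{Su}. In the present notation it states that $\frac12\log\frac{1-r^2}{1-r^{2k-2}}+E^2\Lambda(r)$ has its unique maximum at $r=0$ whenever $E^2<2\frac{k-1}{k-2}\log(k-1)$. This condition is exactly $\Sigma(E)>0$. Hence $\Gamma(r)<0$ for $0<|r|<1$. Furthermore,
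\[
\Gamma(r)=-\tfrac12r^2+O(|r|^3)\quad(r\to0),\qquad\limsup_{|r|\to1}\Gamma(r)\le-\Sigma(E).
\]
Choose $r_0<1$ such that $\Gamma\le-I-c$ for $|r|>r_0$. On this region the denominator in \eqref{eq:second} is at least $n^{-C}$, and $\Psi\le e^{nI+o(n)}$. Its contribution therefore tends to zero.

For $|r|\le r_0$ we have $\Gamma\le-cr^2$, and $\Psi\le e^{o(1)(1+nr^2)}$ by Proposition~\ref{prop:two}. Substitute $r=s/\sqrt n$. By dominated convergence, this region contributes at most $1+o(1)$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Passing to subsequences, we may assume $I_d\to I\in[0,\infty]$. By \eqref{eq:morse} and Lemma~\ref{lem:first},
\[
\E\,b_j(u)\le e^{n\Sigma(E)+o(n)}(m+e^{-Cn})\quad\text{for every }C.
\]
Markov's inequality gives the upper bound and the vanishing statement. The lower bound is trivial if $I\ge\Sigma(E)$. Otherwise it follows from Lemma~\ref{lem:fold} and Proposition~\ref{prop:count}.
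\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
For $u=E_\infty(\sqrt d-sd^{1/6})$ we have $z=2-(2s+o(1))n^{-1/3}$. Proposition~\ref{prop:tails}(i) gives $I_d\to s^3/3$, and the limit for $b_j(u)$ follows.

The number of local maxima below $u$ is bounded above by Lemma~\ref{lem:first}. For $j=0$ the folds are local maxima. So Proposition~\ref{prop:count}, applied at level $u-n^{-70}$, gives the matching lower bound.

If $s<s_k$, then with high probability $\cX_u$ is disconnected and there is a local maximum below $u$. If $s>s_k$, Lemma~\ref{lem:first} shows that with high probability there is no critical point of index $0$ or $1$ below $u$. By \eqref{eq:morse}, $\cX_v$ is then connected for every regular value $v\le u$. Taking decreasing intersections, it is connected for every $v\le u$. This locates $u_{\rm low}$ and $u_{\rm conn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
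Part (i) combines Theorem~\ref{thm:main} with Proposition~\ref{prop:tails}(ii).

For (ii), fix $s>\sqrt{\Sigma(E)}/\pi$. Apply Lemma~\ref{lem:first} at the two degrees $\lfloor j_\star\pm s\sqrt{d\log d}\rfloor$. By \eqref{eq:morse}, with high probability $b_j(u)=0$ for all $j$ outside the interval between them. Part (i) shows that no smaller constant is possible.

For (iii), the Mayer--Vietoris sequence gives, for $j\le d-3$,
\[
\widetilde H_j(\{X=0\})\cong\widetilde H_j(\{X\ge0\})\oplus\widetilde H_j(\{X\le0\}).
\]
Parts (i) and (ii) apply to both summands.
\end{proof}

\appendix
\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Proposition~\ref{prop:tails}\textup{(i)}]
By Lemma~\ref{lem:neighbour} we may take $j=0$. Put $\delta=2-z$ and $L=n\delta$. We must show that $\log\P(\lambda_1<2-\delta)\sim-n^2\delta^3/24$. We use the full tridiagonal model $(\alpha_i,\beta_i)$, following the treatment of the limit law in \cite{RRV}.

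\step{Upper bound.} Let $g\ge0$ be smooth, nonzero and supported in $(0,1)$, and put $v_i=g(i/L)$. On the event $\{\lambda_1<2-\delta\}$, the variable
\[
Y=\sum_i\alpha_iv_i^2+2\sum_i\beta_iv_iv_{i+1}-(2-\delta)\sum_iv_i^2
\]
is negative. For $i\le L$ we have $\E\beta_i=1-i/(2n)+O(\delta^2)$. Hence $\E Y\sim L\delta\int(1-x)g^2$.

Tilt $\sqrt n\,\beta_i$ exponentially with a parameter $o(\sqrt n)$. The tilted law concentrates at $(1+o(1))\sqrt n$, where its potential has second derivative $2+o(1)$. By the Brascamp--Lieb inequality its variance is at most $\frac12+o(1)$. So, for $0\le\theta\le Cn\delta$,
\[
\log\E e^{-\theta(Y-\E Y)}\le(1+o(1))\,\frac{2\theta^2L}n\int g^4 .
\]
Optimizing in $\theta$ gives
\[
-\log\P(Y<0)\ge(1-o(1))\,\frac{n^2\delta^3}8\,\frac{\big(\int(1-x)g^2\big)^2}{\int g^4}.
\]
As $g^2\to1-x$ in $L^2(0,1)$, the last ratio tends to $1/3$.

\step{Lower bound.} Put $\delta_i=\frac12(\delta-i/n)_+$. Replace $\alpha_i$ by $\alpha_i-\delta_i$, and $\beta_i$ by $(1-\delta_i/2)\beta_i$. The new law has relative entropy $(1+o(1))\frac n2\sum_i\delta_i^2\sim n^2\delta^3/24$.

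With high probability every entry is within $C\sqrt{\log n/n}=o(\delta)$ of its mean. All row sums are then at most $2-\delta+o(\delta)$, and by Gershgorin's theorem so is $\lambda_1$. Run this argument with $(1+\eps)\delta$ in place of $\delta$, apply \eqref{eq:entropy}, and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}\textup{(ii)}]
By symmetry and monotonicity in $j$ we may assume $s>0$. Let $\varrho$ be the density of $\sigma$ at $\lim z$. Then
\[
h:=z-\gamma_{j+1}\sim\frac s\varrho\sqrt{\frac{\log n}n}.
\]
We must show that $-\log\P(\lambda_{j+1}>z)\sim\pi^2(n\varrho h)^2/\log n$. Fix a small $\eps>0$.

\step{Lower bound on the probability.} Put $a=n^{-1/2}\log n$, $b=1/\log n$, and $L=\log(b/a)\sim\frac12\log n$. Define
\[
\chi(x)=\min\big\{1,\ L^{-1}\log_+(b/|x|)\big\},\qquad\psi(x)=(1+\eps)\,h\,\chi(x-\gamma_{j+1}).
\]
Then $\|\psi'\|_\infty\to0$. By rigidity, $\lambda_{j+1}>z$ with $\mu^\psi$-probability $1-o(1)$. Substituting $y=tx$ and using $\int_\R(1-t)^{-2}\log^2|t|\,\mathrm dt=\pi^2$, we find
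\[
\iint_{\R^2}\Big(\frac{\chi(x)-\chi(y)}{x-y}\Big)^2\mathrm dx\,\mathrm dy\sim\frac{2\pi^2}L,\qquad\int\chi^2=O(b/L^2).
\]
Only $|x|,|y|\le\sqrt b$ contribute to the first integral at leading order. Since $\chi$ varies on scales at least $a$, rigidity allows us to replace the sums in $\cD[\psi]$ by integrals. By \eqref{eq:change},
\[
\KL(\mu^\psi\|\mu)=\E_\mu\cD[\psi]\sim(1+\eps)^2\,\frac{(n\varrho h)^2}4\cdot\frac{2\pi^2}L .
\]
Apply \eqref{eq:entropy} and let $\eps\to0$.

\step{Upper bound on the probability.} Apply \eqref{eq:bregman} to $\nu=\mu(\,\cdot\mid\lambda_{j+1}>z)$. It suffices to bound $D_\lambda(v)$ from below when $\lambda$ is rigid, $\lambda+v$ is ordered, and $\lambda_{j+1}+v_{j+1}>z$. We may assume $D_\lambda(v)\le Cn$, so that $|v|\le C$.

Put $w_i=\min\{(v_i-\eps h)_+,h\}$. Replacing $v$ by $w$ does not increase any term of $D_\lambda$. View $w$ as a step function on the quantile cells. Because $\lambda+v$ is ordered, $w\ge(1-3\eps)h$ on $J_0=[\gamma_{j+1},\gamma_{j+1}+\eps h]$.

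Let $J_1$ be a fixed interval around $\lim z$ on which the density of $\sigma$ exceeds $(1-\eps)\varrho$. Put $\ell=h/\eps$ and
\[
\mathcal Q_A(w)=\iint_{A^2}\frac{(w(x)-w(y))^2}{(x-y)^2}\,\1_{\{|x-y|\ge\ell\}}\,\mathrm dx\,\mathrm dy .
\]
On the pairs retained here, the argument of $\omega$ is $O(\eps)$. Hence
\begin{equation}\label{eq:DQ}
D_\lambda(v)\ge(1-O(\eps))\,\frac{(n\varrho)^2}4\,\mathcal Q_{J_1}(w).
\end{equation}
Since $|v|\le C$, the support of $w$ in $J_1$ has length $O_\eps(1/\log n)$. Pairing each of its points with the nearby points where $w=0$ gives $\int_{J_1}w^2=o(\mathcal Q_{J_1}(w))$.

Multiply $w$ by a fixed smooth cutoff with values in $[0,1]$, supported inside $J_1$ and equal to $1$ near $\lim z$. The product $\tilde w$ satisfies
\[
\mathcal Q_\R(\tilde w)+2\pi\int\tilde w^2\le(1+o(1))\,\mathcal Q_{J_1}(w).
\]
By Plancherel's theorem, the left side equals $\int(1+M(\zeta))\,|\hat{\tilde w}(\zeta)|^2\,\mathrm d\zeta$, where
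\[
M(\zeta)=\frac1{2\pi}\int_{|t|\ge\ell}\frac{|e^{it\zeta}-1|^2}{t^2}\,\mathrm dt=|\zeta|-O(\ell\zeta^2),\qquad M(\zeta)\ge c\min(|\zeta|,1/\ell).
\]
Let $\kappa$ be the uniform probability density on $J_0$. Then
\[
\int\frac{|\hat\kappa|^2}{1+M}=2\log(1/h)+O_\eps(1)\sim\log n .
\]
By the Cauchy--Schwarz inequality,
\[
(1-3\eps)^2h^2\le\Big(\int\tilde w\,\kappa\Big)^2\le(1+o(1))\,\frac{\log n}{4\pi^2}\,\mathcal Q_{J_1}(w).
\]
Insert this in \eqref{eq:DQ} and let $\eps\to0$.
\end{proof}

\end{document}
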